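# Near-linear algorithms for the minmax regret 1-center location problems on trees with interval vertex weights and edge lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** We study robust 1-center location on a tree with $n$ vertices when every vertex weight and every edge length varies independently in a given interval of positive numbers. For the absolute minmax regret problem, the best previous bound known to us is $O(n^3\log n)$, obtained by Burkard and Dollani in 2002. We solve this problem exactly in $O(n\log^2 n)$ expected time, and deterministically in $O(n\log^3 n)$ time. The same bounds hold for the vertex problem and for relative regret. The algorithms rest on a closed formula for the largest distance between two vertices over the scenarios with fixed weights and bounded optimal radius. We also show that the absolute minmax regret problem requires $\Omega(n\log n)$ operations in the algebraic computation tree model, even when the edge lengths are known.

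**Keywords** Minmax regret · Relative regret · Center problem · Interval data · Tree networks

**Mathematics Subject Classification** 90B80 · 90C17 · 68Q25

## 1 Introduction

The 1-center location problem asks for the point of a network whose largest weighted distance to the clients is smallest. It is a basic model for placing an emergency facility. On trees with known data, Kariv and Hakimi (1979) solved it in $O(n\log n)$ time and Megiddo (1983a) in linear time.

A facility must usually be placed before the demands and travel times are known. The minmax regret approach, used for the median problem by Kouvelis et al. (1993), compares the chosen location with the best location in hindsight and minimizes the largest loss. When the edge lengths lie in intervals, the minmax regret 1-center problem is NP-hard on general networks (Averbakh 2003), so trees are the central tractable case.

Fast algorithms on trees are known when only one kind of data is uncertain. For interval weights and known lengths, the $O(n^2)$ bound of Averbakh and Berman (2000) was reduced to $O(n\log^2 n)$ by Yu et al. (2008), and to $O(n\log n)$ by Bhattacharya et al. (2015). For interval lengths and unit weights, Burkard and Dollani (2002) gave an $O(n\log n)$ algorithm.

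The known algorithms are much slower when both weights and lengths lie in intervals. Averbakh and Berman (2000) solved this problem in $O(n^6)$ time, and Burkard and Dollani (2002) in $O(n^3\log n)$ time. We know of no later improvement. Seyyedi Ghomi and Baroughi (2022) returned to simultaneous uncertainty in weights and lengths. They formulated the vertex and absolute problems under the deviation and relative criteria, and studied finite scenario sets and data that are linear in one parameter.

In this paper, we solve all four of these regret problems in near-linear time for positive interval data. Each takes $O(n\log^2 n)$ expected time, or $O(n\log^3 n)$ time in the worst case. Thus the uncertainty of the lengths costs only a polylogarithmic factor. For the absolute problem under the deviation criterion, we also prove an $\Omega(n\log n)$ lower bound for algebraic computation trees. It holds already for known lengths, so the bound of Bhattacharya et al. (2015) is optimal in that model.

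The idea of seeking worst cases among scenarios that raise one weight and stretch one path goes back to Averbakh and Berman (1997, 2000). Our new step is to fix a bound $r$ on the optimal radius and ask how far the path can then be stretched. Every maximal way of stretching it turns out to give the same total length. This length is an explicit concave function of $r$, so no center problem has to be solved for an individual stretched scenario.

The algorithmic tools are known. We store envelopes of lines in a balanced decomposition of the tree; Banik et al. (2016) use a decomposition of a similar kind for the $p$-center problem. We then apply parametric search (Megiddo 1983b; Cole 1987) and the sampling method of Clarkson (1995). For the use of such linear programming methods with quasiconvex functions, see Amenta et al. (1999).

Section 2 defines the problems. Section 3 proves the distance formula, and Sect. 4 shows how to evaluate it. Sections 5 and 6 solve the absolute and the vertex problems, respectively. Section 7 proves the lower bound, and Sect. 8 concludes.

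## 2 Problem statement

Let $T=(V,E)$ be a tree with $n\ge2$ vertices. We also write $T$ for the set of all its points. Each vertex $v$ has an interval $[w_v^-,w_v^+]$ and each edge $e$ has an interval $[l_e^-,l_e^+]$, where $w_v^->0$ and $l_e^->0$. A scenario $s$ selects a weight $w_v^s$ and a length $l_e^s$ from each interval, and $S$ is the set of all scenarios. The distances under $s$, under the lower lengths and under the upper lengths are denoted by $d^s$, $d^-$ and $d^+$.

As in the earlier work, a point $x$ of an edge $e=(a,b)$ is specified by a ratio $\lambda\in[0,1]$, with $d^s(a,x)=\lambda l_e^s$ in every scenario. Arithmetic operations and comparisons of real numbers have unit cost. Put

$$f(x,s)=\max_{v\in V}w_v^s\,d^s(x,v),\qquad \rho(s)=\min_{y\in T}f(y,s),\qquad \bar\rho(s)=\min_{y\in V}f(y,s).$$

Let $\Phi(c,r)=c-r$ for the *deviation criterion* and $\Phi(c,r)=(c-r)/r$ for the *relative criterion*. For $c\ge0$ and $r>0$, both functions are affine and strictly increasing in $c$, and nonincreasing in $r$. The absolute problem and the vertex problem are

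$$\min_{x\in T}Z(x),\qquad Z(x)=\max_{s\in S}\Phi\big(f(x,s),\rho(s)\big),\tag{1}$$

$$\min_{x\in V}\bar Z(x),\qquad \bar Z(x)=\max_{s\in S}\Phi\big(f(x,s),\bar\rho(s)\big).\tag{2}$$

We use the following classical description of the optimal radius.

**Lemma 2.1** (Dearing and Francis 1974) *For $r>0$, we have $\rho(s)\le r$ if and only if $d^s(j,k)\le r/w_j^s+r/w_k^s$ for all $j,k\in V$.*

Let $s_0$ be the scenario with all data at their lower bounds, and let $r_0=\rho(s_0)$. For a vertex $v$, let $S_v$ consist of the scenarios in which $v$ has its upper weight and all other vertices have their lower weights. Let $s_v\in S_v$ have the lower lengths, and let $r_v=\rho(s_v)$. Then $r_v\ge r_0>0$. The regret caused by the client $v$ is

$$G_v(x)=\max_{s\in S_v}\Phi\big(w_v^+d^s(x,v),\rho(s)\big).$$

For $x\in V$, define $\bar G_v(x)$ in the same way with $\bar\rho$ in place of $\rho$.

**Lemma 2.2** *We have $Z=\max_vG_v$ and $\bar Z=\max_v\bar G_v$. The function $G_v$ is continuous, and both $G_v$ and $\bar G_v$ increase strictly along every path that starts at $v$.*

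*Proof* For $s\in S_v$ we have $w_v^+d^s(x,v)\le f(x,s)$, so $G_v\le Z$. Conversely, let $s$ attain $Z(x)$, let $v$ attain $f(x,s)$, and put $\mu=w_v^+/w_v^s\ge1$. Let $s'\in S_v$ have the same lengths as $s$. Then $\rho(s')\le\mu\rho(s)$. Since $f(x,s)\ge\rho(s)$,

$$G_v(x)\ge\Phi\big(\mu f(x,s),\mu\rho(s)\big)\ge\Phi\big(f(x,s),\rho(s)\big)=Z(x).$$

The same argument applies to $\bar Z$. Continuity follows from the compactness of $S_v$. Finally, moving $x$ away from $v$ strictly increases $d^s(x,v)$ in every scenario. □

## 3 Largest distances under a bound on the radius

For $r\ge r_v$, define

$$\tau(x,v,r)=\max\{d^s(x,v):s\in S_v,\ \rho(s)\le r\}.$$

Since $\rho(s)\ge r_v$ on $S_v$, the monotonicity of $\Phi$ gives

$$G_v(x)=\max_{r\ge r_v}\Phi\big(w_v^+\tau(x,v,r),r\big).\tag{3}$$

We first determine $\tau(a,v,r)$ for a vertex $a$. Let $P=(p_0,\dots,p_m)$ be the path from $p_0=a$ to $p_m=v$, and let $\pi(j)$ be the vertex of $P$ nearest to $j$. Put $u_v=1/w_v^+$, and $u_j=1/w_j^-$ for $j\ne v$. Define

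$$\alpha_i=\min\{ru_j-d^-(p_i,j):\ \pi(j)=p_i\},\qquad i=0,\dots,m.$$

Let $x^0$ be an absolute 1-center for $s_0$, and fix an endpoint $o$ of an edge containing $x^0$. Let $t$ be the index with $p_t=\pi(o)$. Then

$$\alpha_i\ge0\qquad\text{for all } i\ne t.\tag{4}$$

Indeed, let $\pi(j)=p_i$ with $i\neq t$. The term for $j=p_i$ is positive. Otherwise $j\ne v$, and the path from $x^0$ to $j$ passes through $p_i$, because $x^0$ lies on $P$ or reaches $P$ at $p_t$. Hence $d^-(p_i,j)\le d^-(x^0,j)\le r_0u_j\le ru_j$.

In computing $\tau(a,v,r)$, we may give all edges outside $P$ their lower lengths. Choose lengths for the edges of $P$ within their intervals, and let $z_i$ be the resulting distance from $a$ to $p_i$. Two vertices with the same nearest vertex on $P$ satisfy the condition of Lemma 2.1, since $r\ge r_v$. Therefore the optimal radius is at most $r$ if and only if

$$z_k-z_i\le\alpha_i+\alpha_k\qquad(0\le i<k\le m).\tag{5}$$

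We call such a vector of lengths *admissible*. It is *maximal* if no single length can be increased without losing admissibility. An edge is *full* if it has its upper length, and a pair $(i,k)$ is *tight* if equality holds in (5).

Put

$$X_i=d^+(a,p_i)+\alpha_i,\qquad Y_i=\alpha_i+d^+(p_i,v).$$

For an index set $I$, let $X_I=\min_{i\in I}X_i$ and $Y_I=\min_{i\in I}Y_i$, where an empty minimum is $+\infty$. Let $A=\{0,\dots,t-1\}$ and $B=\{t+1,\dots,m\}$.

**Theorem 3.1** *For $r\ge r_v$, all maximal admissible vectors have the same total length, namely*

$$\tau(a,v,r)=\min\big\{d^+(a,v),\ X_{A\cup B}+Y_{A\cup B},\ X_A+Y_t,\ X_t+Y_B,\ X_A+2\alpha_t+Y_B\big\}.\tag{6}$$

*Proof* Let $M$ be the right-hand side. We first show that $z_m\le M$ for every admissible vector. Clearly $z_m\le d^+(a,v)$. If $i<k$, then (5) gives $z_m\le X_i+Y_k$. If $i\ge k$ and both differ from $t$, then (4) gives $X_i+Y_k\ge d^+(a,v)$. If $i<t<k$, adding (5) for $(i,t)$ and $(t,k)$ gives $z_m\le X_i+2\alpha_t+Y_k$. These cases cover all terms of $M$.

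Now take a maximal vector. If every edge is full, then $z_m=d^+(a,v)\ge M$. Otherwise, by maximality, each edge that is not full lies between the two vertices of a tight pair. Choose such a pair $(i,i')$ for the first edge that is not full, and such a pair $(k',k)$ for the last one. Then $i<k$, and all edges before $p_i$ and after $p_k$ are full. Since

$$z_k-z_i=(z_{i'}-z_i)+(z_k-z_{k'})-(z_{i'}-z_{k'}),$$

we obtain

$$z_m=X_i+Y_k+\beta,\qquad\text{where }\beta=\alpha_{i'}+\alpha_{k'}-(z_{i'}-z_{k'}).$$

If $i'\ne k'$, then $\beta\ge0$ by (5). If $i'=k'\ne t$, then $\beta\ge0$ by (4). In both cases $z_m\ge X_i+Y_k\ge M$. If $i'=k'=t$, then $i\in A$, $k\in B$ and $\beta=2\alpha_t$, so again $z_m\ge M$.

An admissible vector of largest total length is maximal. Hence $\tau(a,v,r)=M$. □

The statement about all maximal vectors also settles the points inside an edge.

**Lemma 3.2** *Let $(a,b)$ be an edge and let $r\ge r_v$. One scenario attains $\tau(x,v,r)$ for all points $x$ of this edge. For the point with ratio $\lambda$,*

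$$\tau(x,v,r)=(1-\lambda)\,\tau(a,v,r)+\lambda\,\tau(b,v,r).\tag{7}$$

*Proof* By symmetry, assume that $b$ lies on the path from $a$ to $v$. Take a maximal vector for the path from $b$ to $v$, and then lengthen $(a,b)$ as far as its interval and the bound $\rho\le r$ allow. The other edges of the path still cannot be lengthened, because $\rho$ is nondecreasing in the lengths. The result is therefore maximal for the path from $a$ to $v$.

By Theorem 3.1, this scenario attains both $\tau(a,v,r)$ and $\tau(b,v,r)$. The lemma follows, since $d^s(x,v)=(1-\lambda)d^s(a,v)+\lambda d^s(b,v)$ in every scenario. □

By (6) and (7), $\tau(x,v,r)$ is concave and piecewise linear in $r$. It equals $d^+(x,v)$ for large $r$.

**Example 3.3** Consider a star with center $p_1$, leaves $a,v,j$ and unit weights. The edges to $a$ and $v$ have lengths in $[1,4]$, and the edge to $j$ has length $5$. Then $r_v=3$, $t=1$, $\alpha_0=\alpha_2=r$ and $\alpha_1=r-5$. Formula (6) gives

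$$\tau(a,v,r)=\min\{8,\ 2r,\ 2r-1,\ 2r-1,\ 4r-10\}=\min\{8,\ 4r-10\}.$$

Thus the last term of (6) is needed. Under the deviation criterion, (3) gives $G_v(a)=7/2$, attained at $r=9/2$.

## 4 Computing the regret caused by one client

We compute $x^0$ and $r_0$ in linear time (Megiddo 1983a). With lowest common ancestor queries (Harel and Tarjan 1984), the distances $d^\pm$ and the nearest vertex on a given path are available in constant time. With pointers to the $2^i$-th ancestors of each vertex, we can find in $O(\log n)$ time the first edge of a path, or the point at a given distance along it.

A *cluster* is a connected set $C$ of edges with at most two boundary vertices. Here a boundary vertex is one that is incident with edges both inside and outside $C$.

**Lemma 4.1** (Alstrup et al. 2005) *In $O(n\log n)$ time one can construct a binary hierarchy of clusters of height $O(\log n)$. Its root is $E$, its leaves are the single edges, and each inner cluster is the disjoint union of its two children.*

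Assign every vertex to one of its incident edges, and let $V_C$ be the set of vertices assigned to the edges of $C$. For each boundary vertex $b$ of a cluster $C$ in the hierarchy, store the lower envelope

$$F_{C,b}(r)=\min_{j\in V_C}\{r/w_j^--d^-(b,j)\}.$$

If $C$ has two boundary vertices, let $\sigma(j)$ be the vertex nearest to $j$ on the path between them. In this case, also store

$$H^\pm_{C,b}(r)=\min_{j\in V_C}\{r/w_j^--d^-(\sigma(j),j)+d^\pm(b,\sigma(j))\}.$$

Each line is labeled with its vertex $j$.

Let $\Lambda_C$ be the sorted list of the breakpoints of all envelopes stored at $C$ and at its descendants. It divides the $r$-axis into closed intervals, called the *cells* of $C$. For each cell, store the line that represents each envelope of $C$ on it. Store also pointers to the cells of the two children that contain it. This is a simple form of fractional cascading (Chazelle and Guibas 1986).

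The envelopes of $C$ are built in $O(|C|\log n)$ time. The list $\Lambda_C$ has $O(|C|\log n)$ entries and is obtained by merging. Since $\sum_C|C|=O(n\log n)$, the whole preprocessing takes $O(n\log^2n)$ time and space. The root has $O(n\log n)$ cells.

For later use, define $X_i^-$ and $X_I^-$ like $X_i$ and $X_I$, with $d^-(a,p_i)$ in place of $d^+(a,p_i)$. For a vertex $y$, put

$$F_y(r)=\min_{j\in V}\{r/w_j^--d^-(y,j)\}.$$

**Lemma 4.2** *Let $a,v\in V$ and a cell of the root be given. Let $p_t$ be any vertex of the path from $a$ to $v$, and define $A$ and $B$ accordingly. In $O(\log n)$ time, each of $\alpha_t,X_A,X_B,Y_A,Y_B,X_A^-,X_B^-$ can be written on this cell, for $r>0$, as a minimum of $O(\log n)$ linear functions of $r$. The same holds for $F_y$, for any vertex $y$.*

*Proof* Mark the first and the last edge of $P$, and the edges of $P$ incident with $p_t$. If $a=v$, mark one edge incident with $v$. Walk down the hierarchy to the at most four marked leaves. The clusters that branch off these walks partition the unmarked edges, and there are $O(\log n)$ of them. The pointers give the lines that represent their envelopes on the given cell. Let $C$ be one of these clusters.

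*Case 1.* The cluster $C$ contains no edge of $P$. Then all its vertices have the same nearest vertex $p_i$ on $P$, and its vertex $b$ nearest to $P$ is a boundary vertex. Its contribution to the minimum defining $\alpha_i$ is $F_{C,b}(r)-d^-(b,p_i)$. Its contributions to $X_i$, $X_i^-$ and $Y_i$ differ from this by known constants.

*Case 2.* The cluster $C$ contains an edge of $P$. Then it meets $P$ in a subpath. Since $C$ has no marked edge, this subpath avoids $p_t$, and its ends $b,b'$ are the two boundary vertices of $C$. Let $b$ be the end nearer to $a$. For $j\in V_C$ we have $\pi(j)=\sigma(j)$. Let $I\in\{A,B\}$ be the part containing the subpath. The contributions of $C$ to $X_I$, $X_I^-$ and $Y_I$ are

$$d^+(a,b)+H^+_{C,b}(r),\qquad d^-(a,b)+H^-_{C,b}(r),\qquad H^+_{C,b'}(r)+d^+(b',v).$$

Case 2 occurs exactly when $C$ has two boundary vertices on $P$, which is tested in constant time. The vertices assigned to marked edges are treated directly. Finally, we add the line of $v$ with slope $1/w_v^+$. For $r>0$, it lies on or below the stored line of $v$, so the stored line does no harm.

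For $F_y$, take $a=v=y$ and omit this added line. □

**Lemma 4.3** *After the preprocessing, $G_v(x)$ and a maximizer in (3) can be computed in $O(\log^2n)$ time for any $v\in V$ and $x\in T$.*

*Proof* By Lemma 2.1, $r_v$ is the least $r\ge r_0$ with $r/w_v^++F_v(r)\ge0$. The left-hand side increases with $r$. Thus Lemma 4.2 and a binary search over the cells of the root give $r_v$ in $O(\log^2n)$ time.

Let $\gamma$ and $\delta$ be the slope and the intercept of the piece of $\tau(x,v,\cdot)$ immediately to the right of $r$. Put

$$\kappa_v(x,r)=\begin{cases}w_v^+\gamma-1&\text{for the deviation criterion,}\\-\delta&\text{for the relative criterion.}\end{cases}$$

The right derivative of the function maximized in (3) has the sign of $\kappa_v(x,r)$. By concavity, $\gamma$ decreases and $\delta$ increases from piece to piece, so $\kappa_v$ is nonincreasing in $r$. It is nonpositive on the last piece. Hence the least $r\ge r_v$ with $\kappa_v(x,r)\le0$ is a maximizer. Denote it by $r_v^*(x)$.

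Let $x$ lie on the edge $(a,b)$. Given $r$ and the cell to its right, we obtain $\kappa_v(x,r)$ in $O(\log n)$ time from (6), (7) and Lemma 4.2, breaking ties between lines by the smaller slope. We test $r_v$, and then use binary search over the larger cell endpoints to find a cell containing $r_v^*(x)$.

On this cell, each term of (6) is a sum of at most three envelopes of $O(\log n)$ lines, and so is itself such an envelope. Thus $\tau(a,v,\cdot)$ and $\tau(b,v,\cdot)$ have $O(\log n)$ breakpoints there, which can be listed in $O(\log^2n)$ time. A second binary search, over these breakpoints and the right end of the cell, finds $r_v^*(x)$. □

We shall use one more feature of this search. For a fixed edge, it depends on $x$ only through $O(\log n)$ questions of the form "is $\kappa_v(x,r)\le0$?". By (7), each question concerns the sign of an affine function of the ratio $\lambda$.

## 5 Robust absolute 1-center location problem with regret criteria

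For a nonempty set $U\subseteq V$, let $Z_U=\max_{v\in U}G_v$. By Lemma 2.2, problem (1) is the case $U=V$. A vertex $v\in U$ is *active* at $x$ if $G_v(x)=Z_U(x)$.

**Lemma 5.1** *The function $Z_U$ has a unique minimizer $x_U$. If all vertices active at a point $x$ lie in one component of $T\setminus\{x\}$, then $x_U$ lies in this component. Otherwise $x_U=x$. Moreover, some subset of $U$ with at most two elements has the same minimizer and the same minimum value.*

*Proof* Let $x'\ne x$, and let $v$ be active at $x$ and outside the component containing $x'$. Then $x$ lies on the path from $v$ to $x'$, so

$$Z_U(x')\ge G_v(x')>G_v(x)=Z_U(x).$$

If the active vertices do not all lie in one component, this shows that $x$ is the only minimizer. The argument uses either an active vertex located at $x$, or two active vertices in different components. These vertices form the required subset.

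If all active vertices lie in one component, a small step into it decreases $Z_U$. Together with the inequality above, this shows that every minimizer lies in that component. A minimizer exists by continuity. It must fall under the first case, so it is unique. □

We call such a subset a *basis* of $U$, and write $Z_U^*=Z_U(x_U)$. To *test* a point means to compute its active vertices and apply Lemma 5.1. A test takes $O(|U|\log^2n)$ time. The next algorithm stops as soon as a test finds $x_U$.

**Algorithm 1:** Find $x_U$.

1. Follow a centroid decomposition of $T$, computed once during the preprocessing. Test the centroid $q$ of the current part, and let $(q,q')$ be the edge leading toward $x_U$. If $q'$ belongs to the current part, continue in its subpart. Otherwise put $(a,b)=(q,q')$, and denote the unknown ratio of $x_U$ on this edge by $\lambda^*$.
2. For each $v\in U$, start the search for $r_v^*(x_U)$ from Lemma 4.3. A question whose affine function is constant, or has no zero in $(0,1)$, is answered at once. For any other question, call the zero its critical value.
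3. Give weight $2^{-h}$ to an unfinished search that has received $h$ answers. Test the point whose ratio is the weighted median of the pending critical values. Answer all questions that the outcome decides, and advance their searches. Repeat until all searches have finished.
4. For $v\in U$, let $g_v(\lambda)=\Phi\big(w_v^+\tau(x,v,r_v^*(x_U)),\,r_v^*(x_U)\big)$, where $x$ has ratio $\lambda$. Return the minimizer of $\max_{v\in U}g_v$ on $[0,1]$.

**Lemma 5.2** *After the preprocessing, Algorithm 1 finds $x_U$ and $Z_U^*$ in $O(|U|\log^3n)$ time.*

*Proof* During Step 1, the point $x_U$ is a vertex of the current part or lies inside an edge with an endpoint in that part. If $q'$ is outside the part, it follows that $x_U$ lies inside $(q,q')$. So Step 1 makes $O(\log n)$ tests and ends with $0<\lambda^*<1$.

Each test in Step 3 compares $\lambda^*$ with the weighted median. It therefore answers pending questions that carry at least half of the total weight, and this total falls to at most three quarters of its value. Initially the total is at most $n$. An unfinished search always has weight at least $2^{-O(\log n)}$. Hence Step 3 makes $O(\log n)$ tests. The searches themselves and the median computations take $O(|U|\log^2n)$ time.

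By Lemma 3.2, each $g_v$ is affine and increases strictly in the direction away from $v$. Also, $g_v(\lambda^*)=G_v(x_U)$. By Lemma 5.1, there are active vertices on both sides of $x_U$. Thus $\lambda^*$ is the unique minimizer of $\max_vg_v$, and the minimum is $Z_U^*$. Step 4 takes $O(|U|\log n)$ time. □

Random sampling allows us to apply Algorithm 1 only to small sets. A vertex $v$ *violates* $U$ if $G_v(x_U)>Z_U^*$.

**Algorithm 2:** Solve problem (1).

1. Do the preprocessing and set $W=\emptyset$.
2. Choose a uniformly random set $R\subseteq V$ of size $k=\lceil\sqrt n\rceil$. Apply Algorithm 1 to $U=W\cup R$.
3. Use Lemma 4.3 to find the set $N$ of all vertices that violate $U$.
4. **If** $N=\emptyset$, **then** return $x_U$ and $Z_U^*$.
5. **If** $|N|\le4\sqrt n$, **then** add $N$ to $W$. In either case, go to Step 2.

**Theorem 5.3** *On a tree with positive interval weights and lengths, the absolute problem (1) can be solved exactly under either criterion in $O(n\log^2n)$ expected time, and deterministically in $O(n\log^3n)$ time.*

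*Proof* The deterministic bound is Lemma 5.2 with $U=V$. If Algorithm 2 stops, then $Z(x_U)=Z_U^*\le Z_V^*$, so its answer is optimal. The analysis of its time follows Clarkson (1995).

Suppose that $v$ violates $U=W\cup R$. Then $v\notin U$, and the uniqueness of $x_U$ gives $Z^*_{U\cup\{v\}}>Z_U^*$. So $v$ belongs to every basis of $U\cup\{v\}$. Consequently, each set of $k+1$ vertices equals $R\cup\{v\}$ for at most two such pairs $(R,v)$. The expected size of $N$ is therefore at most

$$2\binom n{k+1}\Big/\binom nk=\frac{2(n-k)}{k+1}\le2\sqrt n.$$

Hence, in each round, $|N|\le4\sqrt n$ with probability at least $1/2$.

Fix a basis $Q$ of $V$. If no member of $Q$ violates $U$, then $Z_Q(x_U)\le Z_U^*\le Z_V^*=Z_Q^*$. This forces $x_U=x_V$ and $Z_U^*=Z_V^*$, so $N=\emptyset$. Thus every enlargement of $W$ adds a new member of $Q$, and there are at most two enlargements.

It follows that $|U|=O(\sqrt n)$ throughout, and that the expected number of rounds is at most six. Each round takes $O(\sqrt n\log^3n+n\log^2n)$ time. □

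**Remark 5.4** Theorem 5.3 remains true if the scenarios must also satisfy a budget $\sum_e(l_e^s-l_e^-)\le\Gamma$, where $\Gamma\ge0$. A maximal vector then either exhausts the budget or is maximal in the earlier sense. So it suffices to add the term $d^-(a,v)+\Gamma$ to the minimum in (6).

## 6 Robust vertex 1-center location problem with regret criteria

In problem (2), the best location in hindsight must also be a vertex, and Lemma 2.1 does not describe $\bar\rho$. We show that only four candidates for this vertex need to be examined. Fix $a,v\in V$, keep the notation of Sect. 3, and define

$$\Psi(y)=\max_{s\in S_v}\Phi\big(w_v^+d^s(a,v),f(y,s)\big),\qquad y\in T.$$

Then $G_v(a)=\max_{y\in T}\Psi(y)$ and $\bar G_v(a)=\max_{y\in V}\Psi(y)$.

**Lemma 6.1** *If an edge contains a maximizer of $\Psi$ on $T$, then one of its endpoints maximizes $\Psi$ on $V$.*

*Proof* Let $\theta=\bar G_v(a)$, and let $\hat r$ be the maximum of $f$ on $T\times S_v$. Consider the compact set

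$$K=\big\{(s,r,y):\ s\in S_v,\ y\in T,\ f(y,s)\le r\le\hat r,\ \Phi(w_v^+d^s(a,v),r)\ge\theta\big\}.$$

Under either criterion, the last condition is equivalent to a linear inequality in $r$ and the lengths. By Lemma 2.1, the projection of $K$ to $(s,r)$ is therefore convex. Each fiber is a nonempty intersection of balls in a tree, so it is connected. A compact set with a connected projection and connected fibers is connected.

Hence the projection of $K$ to $T$, which is $\{y:\Psi(y)\ge\theta\}$, is connected. It contains the given maximizer and a best vertex. It therefore contains the path between them, and this path includes an endpoint of the edge. □

**Lemma 6.2** *In $O(\log^2n)$ time one can find at most two edges, one of which contains a maximizer of $\Psi$ on $T$.*

*Proof* Compute $r=r_v^*(a)$ by Lemma 4.3. By Theorem 3.1, it suffices to locate a point $y$ with $f(y,s)\le r$, where $s$ is the scenario of some maximal vector.

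*Case 1.* Let $\alpha_t<0$, and let $j$ attain $\alpha_t$. Take any maximal vector. Let $y$ be the point at distance $-\alpha_t$ from $p_t$ toward $j$, so that $d^s(y,j)=ru_j$. Consider a vertex $k$. If $y$ lies between $k$ and $j$, then Lemma 2.1 gives $d^s(k,y)\le ru_k$. Otherwise $\pi(k)=p_t$ and $y$ lies between $p_t$ and $k$. Then $d^s(k,y)=d^-(k,p_t)+\alpha_t\le ru_k$. So $y$ is the required point.

*Case 2.* Let $\alpha_t\ge0$, so that all $\alpha_i$ are nonnegative. The point of $P$ at distance $\eta$ from $a$ has cost at most $r$ exactly when

$$z_q-\alpha_q\le\eta\le z_q+\alpha_q\qquad(q=0,\dots,m).\tag{8}$$

For an admissible vector, every left-hand side in (8) is at most every right-hand side. Let $y_1\in P$ have $d^-$-distance $\min\{d^-(a,v),\min_qX_q^-\}$ from $a$. Let $y_2\in P$ have $d^+$-distance $\min\{d^+(a,v),\min_qY_q\}$ from $v$. We return an edge containing $y_1$ and an edge containing $y_2$.

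To see that this is correct, start from the lower lengths and fill the edges of $P$ one after another from $v$ toward $a$. Stop when further lengthening of the current edge would violate (5). If all edges become full, then $y_2$ satisfies (8).

Otherwise the process stops in an edge $(p_{h-1},p_h)$ because of a tight pair $(i,k)$ with $i<h\le k$. The point $y$ with coordinate $\eta=z_i+\alpha_i=z_k-\alpha_k$ satisfies (8) and lies between $p_i$ and $p_k$. Completing the vector to a maximal one changes no length between these vertices. The pair stays tight, so $y$ is the required point. We locate it using the lengths at the moment of stopping, when all edges before $p_{h-1}$ have their lower lengths and all edges after $p_h$ are full.

Suppose that $\eta\le z_{h-1}$. For $q<h$, we have $X_q^-=z_q+\alpha_q\ge\eta$, with equality for $q=i$. For $q\ge h$, we have $X_q^-\ge z_{h-1}\ge\eta$. Thus $y=y_1$.

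Suppose that $\eta>z_{h-1}$. For $q\ge h$, we have $Y_q=\alpha_q+z_m-z_q\ge z_m-\eta$, with equality for $q=k$. For $q<h$, we have $Y_q\ge z_m-z_{h-1}>z_m-\eta$. Thus $d^+(y_2,v)=z_m-\eta$. Either $y=y_2$, or both points lie inside the edge $(p_{h-1},p_h)$.

All quantities needed in the two cases are supplied by Lemma 4.2. □

**Lemma 6.3** *For a vertex $y$, the value $\Psi(y)$ can be computed in $O(\log^2n)$ time.*

*Proof* Now split $P$ at $p_t=\pi(y)$, define $A$ and $B$ accordingly, and put $g=d^-(y,p_t)$. Again the edges outside $P$ may have their lower lengths. For $r\ge f(y,s_v)$, the condition $f(y,s)\le r$ is equivalent to

$$|z_i-z_t|\le\alpha_i-g\qquad(i\ne t).$$

The two sides of $p_t$ are independent. The length of the first side is at most $\min\{d^+(a,p_t),X_A-g\}$. A longest choice attains this bound: either all its edges are full, or the first edge that is not full lies between $p_t$ and some $p_i$ whose inequality is tight, and then the length is $X_i-g$. The second side is symmetric. Hence the largest possible value of $d^s(a,v)$ is

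$$\tau_y(r)=\min\{d^+(a,p_t),X_A-g\}+\min\{d^+(p_t,v),Y_B-g\},$$

and $\Psi(y)=\max_{r\ge f(y,s_v)}\Phi(w_v^+\tau_y(r),r)$.

The number $f(y,s_v)$ is the larger of $w_v^+d^-(y,v)$ and the zero of $F_y$, and it is found by binary search. The function $\tau_y$ is concave, piecewise linear and eventually constant. So the search of Lemma 4.3 applies. □

**Theorem 6.4** *On a tree with positive interval weights and lengths, the vertex problem (2) can be solved exactly under either criterion in $O(n\log^2n)$ expected time, and deterministically in $O(n\log^3n)$ time.*

*Proof* By Lemmas 6.1–6.3, each value $\bar G_v(a)$ takes $O(\log^2n)$ time. Extend $\bar G_v$ to $T$ by linear interpolation on the edges. By Lemma 2.2, the extension is continuous and increases strictly away from $v$. Thus Lemma 5.1 and both algorithms apply to it. Steps 2 and 3 of Algorithm 1 are omitted, since the functions are already affine on each edge.

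We obtain the minimizer $x^*$ of $\max_v\bar G_v$ on $T$. On any path, each $\bar G_v$ takes its maximum at an end, and so does $\max_v\bar G_v$. The path from $x^*$ to a best vertex passes through an endpoint of an edge containing $x^*$. The better endpoint of this edge therefore solves (2). □

## 7 A lower bound for the robust deviation problem

We use the following result.

**Lemma 7.1** (Ben-Or 1983) *An algebraic computation tree that decides membership in a subset of $\mathbb R^k$ with $N$ connected components has depth $\Omega(\log N)-O(k)$.*

**Theorem 7.2** *Under the deviation criterion, every algebraic computation tree that finds the optimal point or the optimal value of problem (1) has depth $\Omega(n\log n)$. This holds even when all edge lengths are known.*

*Proof* Fix a set $\Theta$ of $k$ rational numbers in $[1,2]$ with $1\in\Theta$. Given $\xi_1,\dots,\xi_k\in[1,2]$, construct the following tree with $3k+4$ vertices.

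1. Join two vertices $a,b$ of weight $1/10$ by an edge of length $3$.
2. For each $\theta\in\Theta$, attach to $a$ two leaves of weight $2\theta$ by edges of length $(5-\theta^2)/(2\theta)$.
3. Say that a leaf has *type* $\xi$ if its weight interval is $[1/10,1/\xi]$ and its distance from $a$ is $\xi^3+6\xi$. Attach two leaves of type $1$ to $a$. For each $i$, attach one leaf of type $\xi_i$ to $b$.

Since the lengths are known, $G_v(a)=w_v^+d(a,v)-r_v$. This is less than $1$ for $v=a,b$. For a leaf from the second step, its twin forces $r_v\ge w_v^+d(a,v)$, so $G_v(a)\le0$.

Let $v$ have type $\xi$, and let $y$ be the point at distance $\xi$ from $a$ toward $v$. Under $s_v$, the weighted distance from $y$ to $v$ is $\xi^2+5$. The weighted distance from $y$ to a leaf belonging to $\theta$ is

$$2\theta\xi+5-\theta^2=\xi^2+5-(\xi-\theta)^2.$$

All other weighted distances are less than $3$. If $\xi\in\Theta$, the maximum is attained on both sides of $y$, so $r_v=\xi^2+5$. Otherwise a small step toward $v$ lowers the cost, so $r_v<\xi^2+5$. Hence $G_v(a)=\xi^2+6-r_v\ge1$, with equality exactly when $\xi\in\Theta$.

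If all $\xi_i$ belong to $\Theta$, then Lemma 5.1 shows that $a$ is the optimal point and the optimal value is $1$. Otherwise all vertices active at $a$ are leaves attached to $b$, so the optimal point is not $a$. The leaves of type $1$ attached to $a$ then show that the optimal value exceeds $1$.

Thus either output decides membership in $\Theta^k$ with $O(k)$ further operations, including a check that the inputs lie in $[1,2]$. This set consists of $k^k$ isolated points, and Lemma 7.1 completes the proof. □

## 8 Conclusion

We studied the regret versions of the 1-center location problem on trees whose vertex weights and edge lengths vary independently in positive intervals. Under a bound on the optimal radius, all maximal stretchings of a path have the same length, and formula (6) gives this length. As a result, the absolute and the vertex problems can be solved under both the deviation and the relative criterion in $O(n\log^2n)$ expected time and in $O(n\log^3n)$ worst-case time. For the absolute deviation problem, this replaces the $O(n^3\log n)$ bound of Burkard and Dollani (2002), and the $\Omega(n\log n)$ lower bound leaves only logarithmic factors open.

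We have not closed this remaining gap. Another question is whether the distance formula extends to $p$ facilities, which could lead to efficient algorithms for the minmax regret $p$-center problem on trees with interval edge lengths.
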